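\documentclass[leqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\var}[1]{\left\updownarrow #1\right\updownarrow}

\begin{document}

\title{Step functions - a short path from Minty's theorem to the
generalized Skorohod problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of existence, uniqueness and H\"older dependence on the
data for the equation $dx+Ax\,(dt)\ni dm$ in a Hilbert space, where $m$ is
continuous and $A$ is a maximal monotone operator whose domain has an interior
point. The solution is obtained as a uniform limit of step functions. The only
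result on monotone operators that we quote is Minty's theorem; the existence
theory for smooth inputs is not used.
\end{abstract}

\section{Preliminaries. Notations}

Stochastic differential equations with a maximal monotone drift $A$ and
additive noise can be solved path by path, once one can solve the generalized
Skorohod problem
\begin{equation}
\left\{
\begin{array}{l}
dx(t)+Ax(t)(dt)\ni dm(t),\smallskip\\
x(0)=x_{0},\quad t\geq0,
\end{array}
\right.  \qquad(GSP) \label{gsp}
\end{equation}
for every continuous input $m$. The main existence theorem of
R\u{a}\c{s}canu \& Rotenstein \cite[Theorem 9]{RR} asserts that, in a Hilbert
space and under the condition $int(Dom(A))\neq\emptyset$, this problem has a
unique solution, which satisfies a variation bound and a H\"older estimate,
both uniform over bounded equicontinuous sets of inputs. Our aim is a simpler
proof of the whole statement, which is Theorem \ref{main} below.

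Existence and uniqueness go back to C\'{e}pa \cite{C} in finite dimension and
to R\u{a}\c{s}canu \cite{R} in Hilbert spaces. C\`{a}dl\`{a}g inputs were
treated later by Maticiuc, R\u{a}\c{s}canu, S\l omi\'{n}ski \& Topolewski
\cite{MRST}. The simplest Hilbert space proof known to us is the one in
\cite{R} (Theorem 4 and Corollary 8 of the reprint). It solves the equation
exactly for smooth inputs, bounds the variation of $x_{0}+m-x$, and concludes
by a Cauchy estimate. The proof in \cite{RR} does the same and identifies the
limit by means of the Fitzpatrick function.

We keep the variation bound and the Cauchy estimate, but apply them to step
functions with values in the graph of $A$, which are only asked to reproduce
the input up to a small uniform error. This removes the other ingredients of
those proofs.

\begin{itemize}
\item \textit{The theory for smooth inputs.} Both proofs quote the existence
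theorem for strong solutions of $x'+Ax\ni f$ (of K\={o}mura--Kato type, see
Br\'{e}zis \cite{B}), whose proof has its own approximation, Cauchy estimate
and weak passage to the limit. Here it is replaced by one algebraic identity,
(\ref{identity}).

\item \textit{The monotonicity between two solutions.} For uniqueness, both
proofs extend the defining inequality to continuous test functions and insert
the resolvent of the midpoint of two solutions. This requires the convexity of
$\overline{Dom(A)}$ and the convergence of the resolvents. Our approximations
are themselves test functions, so the inequality which makes them converge
also gives uniqueness.

\item \textit{The identification of the limit.} The integral of a step
function is a finite sum. Hence we need neither a convex functional nor a
theorem on $w^{\ast}$-convergence in $BV$.
\end{itemize}

\noindent In addition, the variation bound now concerns only piecewise affine
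functions, and follows from a pointwise differential inequality.

The individual tools have earlier sources. Propositions \ref{bound} and
\ref{compare} are versions for step functions of the estimates in \cite{R} and
\cite{C}, which originate in Tanaka \cite{T}. Step test functions already
occur in \cite{R}, as an intermediate stage. Proposition \ref{dense} uses the
implicit Euler scheme, a classical route to existence (Crandall \& Liggett
\cite{CL}, Moreau \cite{Mo}, Bastien \& Schatzman \cite{BS}), and proving
uniqueness by comparison with a discrete scheme is B\'{e}nilan's idea
\cite{Be}. When $A$ is the normal cone to a convex set, Krej\v{c}\'{\i} \&
Lauren\c{c}ot \cite{KL} construct the solution from step inputs. What we add
is the observation that, for a general $A$, a crude bound on the Euler scheme,
which blows up as the mesh tends to zero, suffices to carry out the entire
proof on step functions.

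The rest of this section collects two facts on monotone operators and fixes
the notation for integrals. Subsection 2.1 contains the proof of the theorem.
In Subsection 2.2 a variational characterization of the solution is deduced
from it.

\subsection{On maximal monotone operators}

Let $\HH$ be a real Hilbert space, not necessarily separable, with scalar
product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We identify an
operator $A:\HH\rightrightarrows\HH$ with its graph and write
$Dom(A)=\{z:Az\neq\emptyset\}$. It is monotone if
$\langle z-v,z^{\ast}-v^{\ast}\rangle\geq0$ for all
$(z,z^{\ast}),(v,v^{\ast})\in A$, and maximal monotone if, in addition, it has
no proper monotone extension.

\begin{theorem}[Minty]
\label{minty}(see Minty \cite{M}, Br\'{e}zis \cite[Proposition 2.2]{B}) If $A$
is maximal monotone, $h>0$ and $y\in\HH$, then $z+hz^{\ast}=y$ for some
$(z,z^{\ast})\in A$.
\end{theorem}

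The second fact is a well-known form of Rockafellar's local boundedness theorem
\cite{Ro}. We include the proof, which follows the idea of Borwein \&
Fitzpatrick \cite{BF}.

\begin{proposition}
\label{baire}If $A$ is monotone and $int(Dom(A))\neq\emptyset$, then there
exist $c\in\HH$ and $\rho,\gamma>0$ such that
\begin{equation}
3\rho|z^{\ast}|\leq\langle z^{\ast},z-c\rangle+\gamma(1+|z|),\quad
\forall(z,z^{\ast})\in A. \label{coercive}
\end{equation}
\end{proposition}

\begin{proof}
The closed sets
\[
F_{n}=\{v\in\HH:\langle z^{\ast},v-z\rangle\leq n(1+|z|),\ \forall
(z,z^{\ast})\in A\},\quad n\geq1,
\]
cover $Dom(A)$, because
$\langle z^{\ast},v-z\rangle\leq\langle v^{\ast},v-z\rangle$ for
$v^{\ast}\in Av$. By Baire's theorem some $F_{\gamma}$ contains a closed ball
$\bar{B}(c,3\rho)$. Take the supremum over $v$ in this ball.
\end{proof}

\subsection{Integration framework}

Fix $T>0$. For a function $f:[0,T]\rightarrow\HH$, let
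$\Vert f\Vert_{T}=\sup_{t\leq T}|f(t)|$ and let $\var{f}_{t}$ be its total
variation on $[0,t]$. A step function is a function which is constant on each
of finitely many intervals partitioning $[0,T]$. All our integrals are
Riemann--Stieltjes integrals in which the integrator $y$ is continuous with
bounded variation, and the integrand $f$ is the sum of a continuous function
and a step function. They satisfy
\begin{equation}
\left\vert \int_{s}^{t}\langle f,dy\rangle\right\vert \leq\Vert f\Vert
_{T}\var{y}_{T}\quad\text{and}\quad|y(t)|^{2}=|y(0)|^{2}+2\int_{0}^{t}\langle
y,dy\rangle. \label{calculus}
\end{equation}

\section{Step function approach}

\subsection{The generalized Skorohod problem}

The data of Eq.(\ref{gsp}) are subject to
\[
(H_{GSP}):\quad\left\{
\begin{array}{rl}
(i) & A\text{ is maximal monotone and }int(Dom(A))\neq\emptyset,\smallskip\\
(ii) & x_{0}\in\overline{Dom(A)},\smallskip\\
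(iii) & m:[0,\infty)\rightarrow\HH\text{ is continuous, }m(0)=0.
\end{array}
\right.
\]
These hypotheses hold from now on. We fix $c,\rho,\gamma$ as in
(\ref{coercive}) and write $w=x_{0}+m$. The notion of solution is that of
\cite{RR}.

\begin{definition}
A solution of Eq.(\ref{gsp}) on $[0,T]$ is a pair of continuous functions
$x:[0,T]\rightarrow\overline{Dom(A)}$ and $k:[0,T]\rightarrow\HH$ such that
$k(0)=0$, $\var{k}_{T}<\infty$, $x+k=x_{0}+m$ and
\begin{equation}
\int_{s}^{t}\langle x(r)-z,dk(r)-z^{\ast}dr\rangle\geq0,\quad\forall
(z,z^{\ast})\in A,\ \forall\,0\leq s\leq t\leq T. \label{vi}
\end{equation}
\end{definition}

\begin{definition}
A step pair is a pair $(u,\ell)$ with $\ell(t)=\int_{0}^{t}u^{\ast}(r)dr$,
where $u,u^{\ast}$ are step functions and $(u(t),u^{\ast}(t))\in A$ for all
$t\in[0,T]$. The set of step pairs is denoted by $\mathcal{S}$.
\end{definition}

By the monotonicity of $A$, every step pair satisfies (\ref{vi}). We first show
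that step pairs come arbitrarily close to satisfying $u+\ell=w$ as well.

\begin{proposition}
\label{dense}For every $\varepsilon>0$ there exists $(u,\ell)\in\mathcal{S}$
with $\Vert u+\ell-w\Vert_{T}\leq\varepsilon$.
\end{proposition}

\begin{proof}
After a piecewise affine interpolation and a small translation, we may assume
that $w$ is Lipschitz, with some constant $\Lambda$, and that
$z_{0}:=w(0)\in Dom(A)$. Fix $z_{0}^{\ast}\in Az_{0}$. Let $h=T/N$, $t_{i}=ih$
and $v_{i}=(w(t_{i})-w(t_{i-1}))/h$. By Theorem \ref{minty} we can choose
successively $(z_{i},z_{i}^{\ast})\in A$ such that
\begin{equation}
z_{i}+hz_{i}^{\ast}=z_{i-1}+hv_{i},\quad1\leq i\leq N. \label{euler}
\end{equation}
Since $z_{i}-z_{i-1}=h(v_{i}-z_{i}^{\ast})$, monotonicity gives
\begin{equation}
0\leq2\langle z_{i}^{\ast}-z_{i-1}^{\ast},v_{i}-z_{i}^{\ast}\rangle
=|z_{i-1}^{\ast}|^{2}+|v_{i}|^{2}-|z_{i}^{\ast}|^{2}
-|z_{i}^{\ast}-z_{i-1}^{\ast}-v_{i}|^{2}. \label{identity}
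\end{equation}
Thus $|z_{i}^{\ast}|^{2}\leq|z_{i-1}^{\ast}|^{2}+\Lambda^{2}$, and so
$|z_{i}^{\ast}|\leq|z_{0}^{\ast}|+\Lambda\sqrt{N}$ for all $i$.

Let $(u,u^{\ast})$ be equal to $(z_{i},z_{i}^{\ast})$ on $(t_{i-1},t_{i}]$ and
to $(z_{1},z_{1}^{\ast})$ at $0$. Summing (\ref{euler}), we get
$z_{i}+\ell(t_{i})=w(t_{i})$. On $[t_{i-1},t_{i}]$ the function $\ell-w$ is
Lipschitz with constant $|z_{i}^{\ast}|+\Lambda$. Hence
\[
\Vert u+\ell-w\Vert_{T}\leq\frac{T}{N}\left(  |z_{0}^{\ast}|+\Lambda\sqrt
{N}+\Lambda\right)  ,
\]
which tends to $0$ as $N\rightarrow\infty$.
\end{proof}

Let $\mathcal{M}$ be a bounded equicontinuous subset of $C([0,T];\HH)$, and put
$\Vert\mathcal{M}\Vert_{T}=\sup_{f\in\mathcal{M}}\Vert f\Vert_{T}$.

\begin{proposition}
\label{bound}There exists $C=C(A,T,\mathcal{M})$ such that, if
$m\in\mathcal{M}$, $(u,\ell)\in\mathcal{S}$ and
$\Vert u+\ell-w\Vert_{T}\leq\rho$, then
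\[
\Vert u\Vert_{T}^{2}+\var{\ell}_{T}\leq C(1+|x_{0}|^{2}).
\]
\end{proposition}

\begin{proof}
Choose a uniform grid, of mesh $\tau$, such that every function in
$\mathcal{M}$ oscillates by at most $\rho$ on each cell. The piecewise affine
interpolant $g$ of $m$ on this grid satisfies $g(0)=0$,
$\Vert m-g\Vert_{T}\leq\rho$ and $|g'|\leq\rho/\tau$. Set
\[
y=x_{0}-c+g-\ell,\quad\text{so that}\quad\Vert u-c-y\Vert_{T}\leq2\rho.
\]
Then (\ref{coercive}), written for $(u(t),u^{\ast}(t))$, gives
\[
\rho|u^{\ast}|\leq\langle u^{\ast},y\rangle+\gamma(1+|c|+2\rho+|y|).
\]
Except at finitely many points we have $y'=g'-u^{\ast}$, and therefore
\[
\frac{1}{2}\frac{d}{dt}|y|^{2}+\rho|u^{\ast}|\leq b(1+|y|),\quad\text{where
}b=\rho/\tau+\gamma(1+|c|+2\rho).
\]
Integrating, we see that each of $\frac{1}{2}\Vert y\Vert_{T}^{2}$ and
$\rho\var{\ell}_{T}$ is at most
$\frac{1}{2}|x_{0}-c|^{2}+bT(1+\Vert y\Vert_{T})$. Add these two bounds and use
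$2bT\Vert y\Vert_{T}\leq\frac{1}{4}\Vert y\Vert_{T}^{2}+4b^{2}T^{2}$:
\[
\frac{1}{4}\Vert y\Vert_{T}^{2}+\rho\var{\ell}_{T}\leq|x_{0}-c|^{2}
+2bT+4b^{2}T^{2}.
\]
As $\Vert u\Vert_{T}\leq\Vert y\Vert_{T}+|c|+2\rho$, the assertion follows.
\end{proof}

\begin{proposition}
\label{compare}Let $(x,k)$ be a step pair, or a solution of Eq.(\ref{gsp}) for
any data. Then, for all $(u,\ell)\in\mathcal{S}$ and $p\in\HH$,
\begin{equation}
\Vert k-\ell-p\Vert_{T}^{2}\leq|p|^{2}+2\Vert(x+k)-(u+\ell)-p\Vert_{T}\left(
\var{k}_{T}+\var{\ell}_{T}\right)  . \label{tanaka}
\end{equation}
\end{proposition}

\begin{proof}
Adding the inequalities (\ref{vi}) over the intervals on which $(u,u^{\ast})$
is constant, we obtain
\begin{equation}
\int_{0}^{t}\langle x-u,dk-d\ell\rangle\geq0,\quad\forall t\in[0,T].
\label{mon}
\end{equation}
For $y=k-\ell-p$, the equality in (\ref{calculus}) then gives
$|y(t)|^{2}\leq|p|^{2}+2\int_{0}^{t}\langle y+x-u,dy\rangle$, and the
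inequality in (\ref{calculus}) yields (\ref{tanaka}).
\end{proof}

\begin{theorem}
\label{main}Assume $(H_{GSP})$. For every $T>0$, Eq.(\ref{gsp}) has exactly one
solution $(x,k)$ on $[0,T]$; consequently it has exactly one solution on
$[0,\infty)$. For every bounded equicontinuous set
$\mathcal{M}\subset C([0,T];\HH)$ there is a constant $C_{\mathcal{M}}$,
depending only on $A$, $T$ and $\mathcal{M}$, with the following properties.

\begin{itemize}
\item[$(a)$] If $m\in\mathcal{M}$, then
\[
\Vert x\Vert_{T}^{2}+\var{k}_{T}\leq C_{\mathcal{M}}(1+|x_{0}|^{2}).
\]

\item[$(b)$] If $m,\hat{m}\in\mathcal{M}$ and $(\hat{x},\hat{k})$ is the
solution for the data $(\hat{x}_{0},\hat{m})$, then
\[
\Vert x-\hat{x}\Vert_{T}\leq C_{\mathcal{M}}(1+|x_{0}|+|\hat{x}_{0}|)\left(
|x_{0}-\hat{x}_{0}|+\Vert m-\hat{m}\Vert_{T}^{1/2}\right)  .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $m\in\mathcal{M}$ (one may always take $\mathcal{M}=\{m\}$). By Proposition
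\ref{dense} there are $(u_{n},\ell_{n})\in\mathcal{S}$ with
\[
\varepsilon_{n}:=\Vert u_{n}+\ell_{n}-w\Vert_{T}\leq\rho/n.
\]
With $R=C(1+|x_{0}|^{2})$, Proposition \ref{bound} and (\ref{tanaka}) for $p=0$
give
\[
\Vert u_{n}\Vert_{T}^{2}+\var{\ell_{n}}_{T}\leq R\quad\text{and}\quad
\Vert\ell_{n}-\ell_{j}\Vert_{T}^{2}\leq4R(\varepsilon_{n}+\varepsilon_{j}).
\]
So $\ell_{n}$ converges uniformly to a continuous function $k$ with $k(0)=0$,
and $u_{n}$ converges uniformly to the continuous function $x:=w-k$. In
particular, $x$ takes its values in $\overline{Dom(A)}$. The variation is lower
semicontinuous under uniform convergence, hence
$\Vert x\Vert_{T}^{2}+\var{k}_{T}\leq R$.

Let $(z,z^{\ast})\in A$ and $s\leq t$. Since $(u_{n},\ell_{n})$ satisfies
(\ref{vi}),
\[
\int_{s}^{t}\langle u_{j}-z,d\ell_{n}-z^{\ast}dr\rangle\geq-\Vert u_{j}
-u_{n}\Vert_{T}\,(R+T|z^{\ast}|).
\]
For fixed $j$, the left side is a finite sum involving the values of $\ell_{n}$
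at fixed points. Letting $n\rightarrow\infty$ and then $j\rightarrow\infty$, we
obtain (\ref{vi}) for $(x,k)$. Thus $(x,k)$ is a solution, and it satisfies
$(a)$ with the constant $C$.

Now let $(\hat{x},\hat{k})$ be any solution for the data
$(\hat{x}_{0},\hat{m})$. Put $p=\hat{x}_{0}-x_{0}$ and
$\delta=\Vert\hat{m}-m\Vert_{T}$. Apply (\ref{tanaka}) to $(\hat{x},\hat{k})$
and $(u_{n},\ell_{n})$, and let $n\rightarrow\infty$:
\[
\Vert\hat{k}-k-p\Vert_{T}^{2}\leq|p|^{2}+2\delta\left(  \var{\hat{k}}
_{T}+R\right)  .
\]
Since $\hat{x}-x=(\hat{m}-m)-(\hat{k}-k-p)$, it follows that
\begin{equation}
\Vert\hat{x}-x\Vert_{T}\leq|p|+\delta+\left[  2\delta\left(  \var{\hat{k}}
_{T}+R\right)  \right]  ^{1/2}. \label{stable}
\end{equation}
For equal data this proves uniqueness. Every solution is therefore the one
constructed above, and for $m,\hat{m}\in\mathcal{M}$ we have
\[
\var{\hat{k}}_{T}+R\leq2C(1+|x_{0}|+|\hat{x}_{0}|)^{2}\quad\text{and}
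\quad\delta\leq(2\Vert\mathcal{M}\Vert_{T})^{1/2}\delta^{1/2}.
\]
Inserting these in (\ref{stable}), we obtain $(b)$. Both estimates hold with
$C_{\mathcal{M}}=\max\{1,\,C,\,2C^{1/2}+(2\Vert\mathcal{M}\Vert_{T})^{1/2}\}$.
\end{proof}

\begin{remark}
The maximality of $A$ was used only to solve (\ref{euler}), and the interior
point only to obtain (\ref{coercive}). The separability of $\HH$, assumed in
\cite{R} and \cite{RR}, played no role.
\end{remark}

\subsection{A Fitzpatrick type characterization}

In \cite{RR} the solution is recognized as the zero of a nonnegative convex
functional built from the function of Fitzpatrick \cite{F}. The proof above
does not need such a functional, but it yields one at once. The following is a
variant of the functional of \cite{RR}, with a single unknown.

Let $\mathbb{Y}$ be the space of continuous functions
$\kappa:[0,T]\rightarrow\HH$ of bounded variation with $\kappa(0)=0$, normed by
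$\var{\kappa}_{T}$. The Fitzpatrick function of $\mathcal{S}$ on $[0,t]$ is
\[
\mathcal{H}_{t}(\xi,\kappa)=\sup_{(u,\ell)\in\mathcal{S}}\int_{0}^{t}\left[
\langle u,d\kappa\rangle+\langle\xi,d\ell\rangle-\langle u,d\ell\rangle\right]
,\quad\xi\in C([0,T];\HH),\ \kappa\in\mathbb{Y},
\]
and we define
\[
\hat{J}(\kappa)=\sup_{t\in[0,T]}\left\{  \mathcal{H}_{t}(w-\kappa,\kappa)
-\int_{0}^{t}\langle w-\kappa,d\kappa\rangle\right\}  .
\]

\begin{proposition}
The functional $\hat{J}$ is convex and lower semicontinuous on $\mathbb{Y}$. If
$(x,k)$ is the solution of Eq.(\ref{gsp}), then $\hat{J}(k)=0$ and
$\hat{J}(\kappa)\geq\frac{1}{2}\Vert\kappa-k\Vert_{T}^{2}$ for all
$\kappa\in\mathbb{Y}$. In particular, $k$ is the only minimum point of
$\hat{J}$.
\end{proposition}

\begin{proof}
By (\ref{calculus}), $\hat{J}(\kappa)$ is the supremum, over $t\in[0,T]$ and
$(u,\ell)\in\mathcal{S}$, of
\[
\int_{0}^{t}\langle u-w+\kappa,d\kappa-d\ell\rangle=\frac{1}{2}|\kappa
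(t)-\ell(t)|^{2}+\int_{0}^{t}\langle u+\ell-w,d\kappa-d\ell\rangle.
\]
The right side is convex and continuous in $\kappa$. Along the pairs
$(u_{n},\ell_{n})$ from the proof of Theorem \ref{main} it tends to
$\frac{1}{2}|\kappa(t)-k(t)|^{2}$. For $\kappa=k$ the left side is nonpositive,
by (\ref{mon}).
\end{proof}

\end{document}
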